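\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\rset}{\mathbb R}
\newcommand{\PE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\Y}{\mathcal Y}
\newcommand{\rmd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\pscal}[2]{\langle#1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{H\hspace{-3pt}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Minimax rates for algorithm unrolling]{Minimax and depth-free rates for algorithm unrolling models in inverse problems}
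\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning to invert a known forward model from $n$ pairs of a latent variable $x\in\rset^d$ and its observation $y$. Atchad\'e, Liu and Zhu proved that a Bayesian gradient descent network (GDN) unrolled $D'$ times contracts at the rate $(D')^{1+d/2}n^{-1/(2+d)}$, up to logarithms. Their result requires convexity, linear convergence of proximal gradient descent, and equality of the conditional mean and mode of $x$. We show that when the training loss is averaged over the forward model, the rate becomes $\sqrt{(\log n)^d/n}$, with no factor depending on $D'$. If the step size is polynomially small and the depth polynomially large, none of the three requirements is needed. For injective Gaussian linear models and log-concave marginals, the rate is attained at every depth and is minimax optimal, including the power of the logarithm. We also show that in Gaussian linear models the original posterior, with no averaging, contracts at the rate $\mathrm{polylog}(nD')/\sqrt n$ at every depth.
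\end{abstract}

\section{Introduction}\label{sec:intro}
In an inverse problem, a latent vector $x\in\rset^d$ is to be reconstructed from an observation $y\in\rset^{d_y}$ with conditional Lebesgue density
\begin{equation}\label{f:model}
p(y\vert x)=e^{-f(y\vert x)}.
\end{equation}
We take the forward model $f$ to be known. The standard example is the Gaussian linear model, where up to an additive constant
\begin{equation}\label{f:lin}
f(y\vert x)=\frac1{2v^2}\|y-Ax\|^2,\qquad v>0,\quad A\in\rset^{d_y\times d}.
\end{equation}
If $x$ has marginal distribution $\mu$, the best reconstruction under squared loss is the conditional mean $m$. When $\mu(\rmd x)\propto e^{-\R(x)}\rmd x$, variational methods compute the conditional mode $g$ instead. These two maps are
\[
m(y)\eqdef\frac{\int x\,p(y\vert x)\mu(\rmd x)}{\int p(y\vert x)\mu(\rmd x)},\qquad
g(y)\eqdef\operatorname*{argmin}_{x}\;[f(y\vert x)+\R(x)].
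\]
Both depend on $\mu$, which is unknown.

\subsection{Learning to solve inverse problems}
Suppose that we observe i.i.d.\ pairs $\D=\{(x_i,y_i),\,1\le i\le n\}$, with $x_i\sim\mu$ and $y_i\vert x_i\sim p(\cdot\vert x_i)$. A gradient descent network (GDN) runs $D'$ steps of proximal gradient descent, with a neural network in place of the unknown proximal map of $\R$, and is fitted to $\D$. It is a basic example of algorithm unrolling \cite{gregor,monga}.

Atchad\'e, Liu and Zhu \cite{alz} analyzed the posterior distribution of a GDN under a spike-and-slab prior. We refer throughout to the arXiv version of their paper. Their assumptions are as follows.
\begin{enumerate}
\item[(A1)] $m=g$, and $x-g(y)$ is sub-Gaussian given $y$.
\item[(A2)] $\R$ and $f(y\vert\cdot)$ are convex, $\nabla_xf(y\vert\cdot)$ is $M$-Lipschitz, the step size is at most $1/M$, and $g(y)$ is unique.
\item[(A3)] At each $y_i$, the $k$-th proximal gradient iterate is within $R_0\varrho_n^k$ of $g(y_i)$, where $\varrho_n<1$.
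\item[(A4)] The proximal map is approximated within $\epsilon$ by a network with $O(\epsilon^{-\beta_2})$ non-zero weights.
\end{enumerate}
For $D'\gtrsim\log n/\log(1/\varrho_n)$, their main theorem gives, in the empirical norm and up to logarithms, the contraction rate
\begin{equation}\label{old:rate}
(D')^{1+\beta_2/2}\,n^{-1/(2+\beta_2)}.
\end{equation}
For a general convex $\R$ they take $\beta_2=d$. They leave several questions open: whether the deterioration with $D'$ is real, whether (A1) and (A3) can be removed, and whether a population-norm bound holds without more assumptions.

\subsection{Main contributions}
The rate (\ref{old:rate}) is that of a nonparametric regression. However, the forward model can be used in the loss as well as in the architecture. We keep the GDN and the prior of \cite{alz}, and replace the squared error at $(x_i,y_i)$ by its expectation over $y\sim p(\cdot\vert x_i)$. This is the loss being optimized when new measurements are simulated at each training step. For a network and an inverse temperature of polynomial size, Theorem \ref{thm:gdn} gives the rate
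\begin{equation}\label{new:rate}
\mathsf r_n\eqdef\sqrt{\frac{(\log n)^d}{n}}.
\end{equation}
The constant does not depend on $D'$, on $d_y$, or on the number of weights. The rate holds in each of the following cases.
\begin{enumerate}[(i)]
\item Under (A1)--(A3), for all $D'\gtrsim\log n/\log(1/\varrho_n)$. Assumption (A4) is not used, and (A3) only serves to say how large $D'$ must be.
\item In the Gaussian linear model, for all $D'\ge1$.
\item For any forward model with a Lipschitz gradient, if the step size is polynomially small and $D'$ is at least polynomially large.
\end{enumerate}
In cases (ii) and (iii) we assume only that $\mu$ has exponential tails and that the conditional variance of $x$ is bounded. In particular there is no convexity, and $\mu$ need not have a density. Case (iii) rests on a new approximation result: a GDN, which has only $d$ state variables and sees $y$ only through gradient steps, can compute the conditional mean.

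Theorem \ref{thm:lower} is a lower bound that matches (\ref{new:rate}) up to a constant.

Theorem \ref{thm:orig} concerns the unmodified posterior of \cite{alz}, with working variance strictly above the noise level. It lowers the exponent of $D'$ in (\ref{old:rate}) from $1+\beta_2/2$ to $\beta_2/(2+\beta_2)$. In the Gaussian linear model it gives the rate $\mathrm{polylog}(nD')/\sqrt n$ at every depth, with no assumption on a proximal map.

\subsection{Related work}
The closest work is \cite{alz}. For unrolled soft-thresholding with an orthogonal dictionary, \cite{behboodi} gives generalization bounds that are logarithmic in the depth. For product priors, \cite{karan} shows that unrolled message passing learns the Bayes denoisers. In ordinary nonparametric regression, Tian and Shen \cite{tian1,tian2} obtain H\"older rates for weight-tied networks, and prove that least squares has a squared risk that grows linearly with the depth. Our upper bounds show that the procedures studied here avoid this cost.

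Our proof compares the fitted network with the conditional mean under the empirical distribution of the $x_i$. That estimator was used for denoising by Levin and Nadler \cite{levin}, and is a self-normalized importance sampler \cite{agapiou}. See \cite{nguyen} for its connection with trained reconstruction networks. For additive Gaussian noise, nearly parametric rates are known in empirical Bayes \cite{jiang,saha}, for smoothed empirical measures \cite{goldfeld}, and in score estimation, including with feed-forward networks \cite{wibisono,fu,yakovlev}. Networks of polylogarithmic size for Gaussian denoisers are derived from analyticity in \cite{analytic}, and Lemma \ref{lem:Psi} follows the same principle. What we add is the treatment of arbitrary smooth forward models and of unrolled networks of arbitrary depth, together with the sharp logarithm for log-concave marginals.

Several tools are borrowed. We measure the size of the forward model by Shtarkov's integral \cite{shtarkov}. Posterior bounds that need only prior mass come from the PAC-Bayesian literature \cite{zhang,dalalyan,bpy}. The idea of storing the state of a machine in the digits of a recurrent network goes back at least to \cite{siegelmann}.

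\subsection{Outline of the paper}
Section \ref{sec:main} states the results for GDNs. Section \ref{sec:gen} gives the general contraction theorem from which the upper bounds follow. Section \ref{sec:concl} discusses what remains open. The proofs are in Appendix \ref{sec:proofs}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\BB_r$ for the closed ball of radius $r$ about the origin of $\rset^d$. The projection onto $[-K,K]^d$ is $\clip_K$, and $t_+=\max(t,0)$. The marginal law of $y$ is $P$, with density $p$. For $h:\rset^{d_y}\to\rset^d$ and a measure $\nu$, we set
\[
\|h\|_n^2\eqdef\frac1n\sum_{i=1}^n\|h(y_i)\|^2,\qquad \|h\|_\nu^2\eqdef\int\|h\|^2\rmd\nu .
\]
Gradients of $f$ are taken in $x$. We put $\bar n\eqdef nD'$ and $\ell\eqdef\log\bar n$. Constants, including those implied by $\lesssim$ and $O(\cdot)$, never depend on $n$, on $D'$, or on the size of the network.

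\section{Learning the conditional mean by unrolling}\label{sec:main}
Our assumption on the data is the following.

\begin{assumption}\label{H1}
The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim\mu$ and $y_i\vert x_i\sim p(\cdot\vert x_i)$. For some finite $\tau,\varsigma>0$,
\[
\int e^{\|x\|/\tau}\mu(\rmd x)\le2,\qquad \PE\big[\|x_1-m(y_1)\|^2\,\big\vert\,y_1\big]\le\varsigma^2\quad\text{a.s.}
\]
\end{assumption}

\begin{remark}\label{rem:H1}
H\ref{H1} follows from (A1) and (A2). An integrable log-concave density has exponential tails, and a sub-Gaussian parameter $\bar\sigma$ gives $\varsigma^2=d\bar\sigma^2$.
\end{remark}

\subsection{Gradient descent networks}
Fix a starting point $x^{(0)}$ and a step size $\gamma$, and let $G_y(x)\eqdef x-\gamma\nabla f(y\vert x)$. For a map $H:\rset^d\to\rset^d$ we define
\begin{equation}\label{def:gdn}
z_k=G_y(x^{(k-1)}),\qquad x^{(k)}=H(z_k),\qquad g_H(y)\eqdef x^{(D')}.
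\end{equation}
Proximal gradient descent corresponds to $H=\Prox$, where $\Prox(z)$ minimizes $\gamma\R(u)+\|u-z\|^2/2$ over $u$. The GDN is $g_W\eqdef g_{H_W}$, where
\[
H_W(z)=\mathsf a_D\Big(W_D\,\mathsf a_{D-1}\big(\cdots\mathsf a_1(W_1(z,1))\cdots\big)\Big)
\]
is a network of depth $D$. Its width $N$ is the size of its hidden layers, and $q$ is the total number of entries of $W=(W_1,\dots,W_D)$. Biases are supplied by the constant input. Unless stated otherwise, $\mathsf a_D$ is the identity and the other activations are ReLU.

\begin{assumption}\label{H2}
The function $f$ is measurable. For every $y$, the function $f(y\vert\cdot)$ is differentiable with an $M$-Lipschitz gradient, and $0<\gamma\le1/M$.
\end{assumption}

Fix a number $\kappa\ge1$, which will determine the confidence level. We consider three settings, and attach to each a number $\varpi$.
\begin{enumerate}
\item[(S1)] \emph{Convex problems.} We have $\mu\propto e^{-\R}$, the functions $\R:\rset^d\to\rset$ and $f(y\vert\cdot)$ are convex, $\gamma$ is fixed, and $D'\ge1$. We set $\varpi=\|g_{\Prox}-m\|_P$.
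\item[(S2)] \emph{Gaussian linear problems.} The function $f$ is as in (\ref{f:lin}) with any matrix $A$, $\gamma$ is fixed, and $D'\ge1$. We set $\varpi=0$.
\item[(S3)] \emph{General problems.} We have $\gamma=n^{-a_0}$ and $D'\ge n^{a_0}$, where $a_0$ is a constant above a threshold that depends only on $d$ and $\kappa$. We set $\varpi=0$.
\end{enumerate}
Setting (S3) constrains only the tuning parameters. It places no condition on $f$ or $\mu$.

\subsection{Bayesian inference with an averaged loss}
We use the spike-and-slab prior $\Pi_0$ of \cite{alz}. For a fixed $\mathsf u\ge1$, the entries of $\Lambda\in\{0,1\}^q$ are independent Bernoulli variables with mean $(1+q^{\mathsf u+1})^{-1}$. Given $\Lambda$, the entries of $W$ are independent centered Gaussians, with variance $1$ on the support of $\Lambda$. The network uses the entrywise product $\Lambda\odot W$, so the variance off the support plays no role. The posterior of \cite{alz} is
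\begin{equation}\label{post:orig}
\Pi(\rmd\Lambda,\rmd W)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\|x_i-g_{\Lambda\odot W}(y_i)\|^2\Big)\Pi_0(\rmd\Lambda,\rmd W).
\end{equation}
For $\lambda>0$, its averaged version is the Gibbs posterior
\begin{equation}\label{post:avg}
\widehat\Pi(\rmd\Lambda,\rmd W)\propto\exp\Big(-\frac\lambda n\sum_{i=1}^n\int\|x_i-g_{\Lambda\odot W}(y)\|^2p(y\vert x_i)\rmd y\Big)\Pi_0(\rmd\Lambda,\rmd W).
\end{equation}
It requires no additional data. Drawing $i$ uniformly and then $y\sim p(\cdot\vert x_i)$ gives an unbiased estimate of the exponent. We write $\bar g_W$ for $g_W$ followed by the projection onto $\BB_{a\log n}$, where $a$ is the constant of the next theorem.

\begin{theorem}\label{thm:gdn}
Assume H\ref{H1}, H\ref{H2}, and one of (S1), (S2), (S3). There are constants $a,n_0$ such that the following holds whenever
\[
n\ge n_0,\qquad D\ge a\ell\log\ell,\qquad N\ge\bar n^a,\qquad\lambda\ge q^4.
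\]
\begin{enumerate}[(i)]
\item For a constant $C$ that depends only on $(d,M,\tau,\varsigma)$,
\[
\PE\int\|g_{\Lambda\odot W}-m\|_n^2\,\rmd\widehat\Pi\le C\Big(\varpi^2+\frac{(\log n)^d}n\Big).
\]
\item For a constant $C'$, with probability at least $1-n^{-\kappa}$,
\[
\widehat\Pi\Big(\|\bar g_{\Lambda\odot W}-m\|_n\vee\|\bar g_{\Lambda\odot W}-m\|_P>C'\big(n^\kappa\varpi+(\log n)^{3/2}\mathsf r_n\big)\Big)\le n^{-\kappa}.
\]
\end{enumerate}
The constants depend on $\mu$ only through $\tau$ and $\varsigma$ and, in (S1), $\|\Prox(0)\|$.
\end{theorem}
\begin{proof}See Section \ref{sec:proof:gdn}.\end{proof}

Under the assumptions of \cite{alz} this reads as follows.

\begin{corollary}\label{cor:alz}
Assume (A1) and (A2). Then Theorem \ref{thm:gdn} holds with $m=g$, and $\varpi\to0$ as $D'\to\infty$. The terms in $\varpi$ can therefore be deleted from (i) and (ii) for all $D'$ above a threshold depending on $n$. If (A3) also holds almost surely, they can be deleted for all $D'\ge(\kappa+1)\log n/\log(1/\varrho_n)$, once $n\ge R_0^2$.
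\end{corollary}
\begin{proof}
Remark \ref{rem:H1} gives H\ref{H1}, and (A2) gives H\ref{H2} and (S1). Under (A2) the proximal gradient iterates converge to the minimizer $g(y)$ \cite{combettes}. The map $\Prox\circ G_y$ is non-expansive and fixes $g(y)$, so the iterates stay within $\|x^{(0)}-g(y)\|$ of $g(y)$. This bound is in $L^2(P)$ because $g=m$, and dominated convergence gives $\varpi\to0$. Under (A3) we have $\varpi\le R_0\varrho_n^{D'}$.
\end{proof}

The rate $\mathsf r_n$ cannot be improved. Let $\mathcal M_\tau$ be the set of laws $\mu\propto e^{-\R}$ with $\R:\rset^d\to\rset$ convex and $\int e^{\|x\|/\tau}\rmd\mu\le2$. In model (\ref{f:lin}) with $A$ of rank $d$, the Brascamp--Lieb inequality \cite{brascamp} bounds the conditional covariance of $x$ by $v^2(A^\top A)^{-1}$. So H\ref{H1} holds uniformly on $\mathcal M_\tau$.

\begin{theorem}\label{thm:lower}
Let $f$ be as in (\ref{f:lin}), with $A$ of rank $d$. There are $c,\tau_0,n_0>0$ such that for $\tau\ge\tau_0$, $n\ge n_0$, and every possibly randomized estimator $\tilde m$ based on $\D$,
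\[
\sup_{\mu\in\mathcal M_\tau}\PE\|\tilde m-m\|_n^2\ge c\,\frac{(\log n)^d}n,\qquad
\sup_{\mu\in\mathcal M_\tau}\PE\|\tilde m-m\|_P^2\ge c\,\frac{(\log n)^d}n.
\]
\end{theorem}
\begin{proof}See Section \ref{sec:proof:lower}.\end{proof}

We add three comments. (a) By Theorems \ref{thm:gdn}(i) and \ref{thm:lower}, a draw from $\widehat\Pi$ is minimax over $\mathcal M_\tau$ in the empirical norm, up to a constant, at every unrolling depth. (b) The conditions on $D'$, $D$, $N$ and $\lambda$ are all lower bounds. Enlarging the model while respecting them leaves the risk bound unchanged. (c) Setting (S1) does not assume $m=g$. There the theorem says that the trained GDN is as accurate, up to a constant factor and a term $\mathsf r_n$, as $D'$ proximal gradient steps with the true $\R$.

\subsection{The posterior without averaging}
We return to (\ref{post:orig}). The next condition is (A4), in the form stated in \cite{alz} but without their condition that the iterates be bounded.

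\begin{assumption}\label{H3}
There are $\beta_1,\beta_2\ge0$ such that, for every $\epsilon\in(0,1/2)$, some network satisfies $\sup_z\|H_W(z)-\Prox(z)\|\le\epsilon$. It has depth $O(\log(1/\epsilon))$, width $O(\epsilon^{-\beta_1})$, and $O(\epsilon^{-\beta_2})$ non-zero weights, all in $[-1,1]$. Its activations may be any $1$-Lipschitz maps that vanish at $0$.
\end{assumption}

\begin{theorem}\label{thm:orig}
Assume H\ref{H1} and H\ref{H2}. Assume also that, for a constant $\bar\sigma<\sigma$,
\begin{equation}\label{subg}
\PE\big[e^{\pscal u{x_1-m(y_1)}}\,\big\vert\,y_1\big]\le e^{\bar\sigma^2\|u\|^2/2},\qquad u\in\rset^d.
\end{equation}
Let $\mathcal E^2=\PE\int\|g_{\Lambda\odot W}-m\|_n^2\,\rmd\Pi$. For all $n$ large enough and all $D'\ge1$, the following holds.
\begin{enumerate}[(i)]
\item Assume (S1) and H\ref{H3}, and use the architecture given by H\ref{H3} at $\epsilon=(nD'^2)^{-1/(2+\beta_2)}$. Then
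\[
\mathcal E\lesssim\varpi+\log(nD')\,(D')^{\frac{\beta_2}{2+\beta_2}}\,n^{-\frac1{2+\beta_2}}.
\]
\item Assume (S2). There is a constant $a$ such that, for $D=\lceil a\ell\log\ell\rceil$ and $a\ell^{3d}\le N\le\bar n^a$,
\[
\mathcal E\lesssim\frac{(\log(nD'))^{3(d+1)/2}}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:proof:orig}.\end{proof}

When $\beta_2=0$, part (i) replaces the rate $D'/\sqrt n$ of \cite{alz} by $\log(nD')/\sqrt n$. In this case, and in the Gaussian linear model, the polynomial growth in $D'$ suggested by (\ref{old:rate}) therefore does not occur for the exact posterior with $\sigma>\bar\sigma$. We make no claim for $\sigma\le\bar\sigma$ or for approximate samplers.

\subsubsection{Application to elastic-net marginals}
The main example of \cite{alz} is model (\ref{f:lin}) with $\R(x)=\lambda_1\|Bx\|_1+\lambda_2\|x\|^2/2$ and $B$ orthogonal. Take $\lambda_1,\lambda_2>0$ and $A\ne0$. Then $g$ vanishes near $y=0$, whereas the Jacobian of $m$ is $v^{-2}\mathrm{Cov}(x\vert y)A^\top\ne0$. So $m\ne g$, and (A1) fails.

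The conditional law of $x$ is $\lambda_2$-strongly log-concave, so H\ref{H1} holds, and (\ref{subg}) holds with $\bar\sigma^2=1/\lambda_2$. Theorems \ref{thm:gdn} and \ref{thm:orig}(ii) thus apply to this example at every depth.

\section{A general posterior contraction result}\label{sec:gen}
Let $\{h_\theta,\,\theta\in\Theta\}$ be any jointly measurable family of maps $\rset^{d_y}\to\rset^d$, and let $\Pi_0$ be any prior on $\Theta$. Define $\Pi$ and $\widehat\Pi$ by (\ref{post:orig}) and (\ref{post:avg}), with $h_\theta$ in place of $g_{\Lambda\odot W}$. No entropy or Lipschitz condition is imposed on the family.

\begin{theorem}\label{thm:gen}
Assume H\ref{H1} and H\ref{H2}, and let $n\ge3$. Suppose that a measurable set $\N\subseteq\Theta$ satisfies
\[
\Pi_0(\N)\ge e^{-\Gamma},\qquad\sup_{\theta\in\N}\|h_\theta-m\|_P\le\varpi_\star.
\]
\begin{enumerate}[(i)]
\item For every $\lambda>0$, with $C$ depending only on $(d,M,\tau,\varsigma)$,
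\[
\Big(\PE\int\|h_\theta-m\|_n^2\,\rmd\widehat\Pi\Big)^{1/2}\le\varpi_\star+\sqrt{\Gamma/\lambda}+C\mathsf r_n.
\]
\item Let $\bar h_\theta$ be $h_\theta$ followed by the projection onto $\BB_{a\log n}$, with $a$ a large enough constant. For $n$ large enough, with probability at least $1-n^{-\kappa}$, the bound
\[
\|\bar h_\theta-m\|_n\vee\|\bar h_\theta-m\|_P\lesssim n^\kappa\varpi_\star+\sqrt{(\Gamma+\log n)/\lambda}+(\log n)^{3/2}\mathsf r_n
\]
holds on a set of $\widehat\Pi$-probability at least $1-n^{-\kappa}$.
\item If (\ref{subg}) holds with $\bar\sigma<\sigma$, then
\[
\PE\int\|h_\theta-m\|_n^2\,\rmd\Pi\le\frac{\sigma^2}{\sigma^2-\bar\sigma^2}\Big(\varpi_\star^2+\frac{2\sigma^2\Gamma}n\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:proof:gen}.\end{proof}

\begin{remark}
Part (iii) is a standard PAC-Bayesian inequality, which we prove for completeness. It charges $\Gamma/n$ for the complexity of the approximant. In parts (i) and (ii) the charge is $\Gamma/\lambda$, and $\lambda$ can be taken arbitrarily large.
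\end{remark}

\subsection{Sketch of the proof of Theorem \ref{thm:gen}}
Define
\[
\hat p(y)\eqdef\frac1n\sum_{i=1}^np(y\vert x_i),\qquad\hat m(y)\eqdef\frac1{n\hat p(y)}\sum_{i=1}^nx_i\,p(y\vert x_i),
\]
and let $\hat P$ be the law with density $\hat p$. Expanding the square at each $y$ gives
\begin{equation}\label{pyth}
\frac1n\sum_{i=1}^n\int\|x_i-h(y)\|^2p(y\vert x_i)\rmd y=\|h-\hat m\|_{\hat P}^2+c(x_{1:n}),
\end{equation}
where the last term is finite and does not depend on $h$. A model that fits the averaged loss perfectly therefore returns $\hat m$. The distance from $\hat m$ to $m$ does not involve the model, and it is controlled by the following integral.

\begin{lemma}\label{lem:sht}
Assume H\ref{H2}, and let $\bar w_\rho(y)\eqdef\sup_{x\in\BB_\rho}p(y\vert x)$. Then
\[
\mathsf S(\rho)\eqdef\int\bar w_\rho(y)\rmd y\le e^{d/2}\big(1+\rho\sqrt{M/d}\big)^d.
\]
\end{lemma}
\begin{proof}
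Let $r=\sqrt{d/M}$. For $u\in\BB_r$, H\ref{H2} gives $f(y\vert x+u)+f(y\vert x-u)\le2f(y\vert x)+d$. By the inequality of arithmetic and geometric means,
\[
p(y\vert x)\le e^{d/2}\,\frac{p(y\vert x+u)+p(y\vert x-u)}2 .
\]
Averaging over $u\in\BB_r$, we get $\bar w_\rho(y)\le e^{d/2}\mathrm{vol}(\BB_r)^{-1}\int_{\BB_{\rho+r}}p(y\vert x')\rmd x'$. Integrating in $y$ gives the claim.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
When the forward model is known and smooth, a GDN can learn the optimal reconstruction map at a nearly parametric rate. Neither the regularity of the proximal map nor the unrolling depth limits this rate.

The results are statistical, and they concern a fixed dimension $d$. The constants grow rapidly with $d$, and we prove nothing about the cost of sampling from $\widehat\Pi$, which is very concentrated when $\lambda\ge q^4$. The networks built for (S2) and (S3) serve only to bound prior mass, and need not resemble trained ones. In the population norm our upper and lower bounds differ by a factor $(\log n)^{3/2}$. Finally, we do not know whether the unaveraged posterior attains a nearly parametric rate for general nonlinear forward models.

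\appendix
\section{Proofs}\label{sec:proofs}
Let $Z(y)\eqdef\|\nabla f(y\vert0)\|$. H\ref{H1} gives $\mu(\BB_\rho^c)\le2e^{-\rho/\tau}$. For $\rho\ge\tau$, let $m_\rho$ be defined like $m$, with $\mu$ replaced by its restriction to $\BB_\rho$. It takes values in $\BB_\rho$.

\begin{lemma}\label{lem:tail}
Assume H\ref{H1} and H\ref{H2}. There is $C=C(d,M,\tau)$ such that, for $\rho\ge\tau$, both $P(Z>\rho)$ and $\|m-m_\rho\|_P$ are at most $Ce^{-\rho/C}$.
\end{lemma}
\begin{proof}
By H\ref{H2}, for all $x$ and $u$,
\[
1=\int p(y\vert x+u)\rmd y\ge e^{-M\|u\|^2/2}\int e^{-\pscal{\nabla f(y\vert x)}u}p(y\vert x)\rmd y .
\]
So $\nabla f(y_1\vert x_1)$ is sub-Gaussian with parameter $\sqrt M$. The first bound follows from $Z(y_1)\le\|\nabla f(y_1\vert x_1)\|+M\|x_1\|$. Next,
\[
m(y_1)-m_\rho(y_1)=\PE\big[(x_1-m_\rho(y_1))\one_{\{\|x_1\|>\rho\}}\,\big\vert\,y_1\big].
\]
Jensen's inequality then gives $\|m-m_\rho\|_P^2\le4\PE[\|x_1\|^2\one_{\{\|x_1\|>\rho\}}]$, and the second bound follows.
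\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:proof:gen}

\begin{lemma}\label{lem:plug}
Assume H\ref{H1} and H\ref{H2}. For $n\ge3$, we have $\Delta_n^2\eqdef\PE\|\hat m-m\|_{\hat P}^2\le C\mathsf r_n^2$, where $C=C(d,M,\tau,\varsigma)$.
\end{lemma}
\begin{proof}
Let $\rho=2\tau\log n$. Fix $y$ outside a null set, and omit it from the notation. Put $w_i=p(y\vert x_i)$, $\xi_i=x_i-m(y)$ and $I_i=\one_{\BB_\rho}(x_i)$. Taking expectations over $x_{1:n}$,
\[
\PE w_1=p,\qquad\PE w_1\xi_1=0,\qquad\PE w_1\|\xi_1\|^2\le\varsigma^2p,\qquad w_iI_i\le\bar w_\rho .
\]
Define $p'=\PE w_1(1-I_1)$, $t=\PE w_1\|\xi_1\|^2(1-I_1)$, and
\[
V=\frac1n\sum_iw_i\xi_iI_i,\qquad V'=\frac1n\sum_iw_i\xi_i(1-I_i).
\]
Then $T\eqdef\hat p\,\|\hat m-m\|^2=\|V+V'\|^2/\hat p$.

On the event $\{\hat p\ge p/4\}$ we have $T\le8\|V\|^2/p+2\|V'\|^2/\hat p$. The Cauchy--Schwarz inequality gives $\PE[\|V'\|^2/\hat p]\le t$ and $\|\PE V\|^2=\|\PE V'\|^2\le pt$. By independence, $\PE\|V-\PE V\|^2\le\varsigma^2p\,\bar w_\rho/n$. Hence
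\[
\PE\,T\one_{\{\hat p\ge p/4\}}\le10t+8\varsigma^2\bar w_\rho/n .
\]

On the complementary event we use $T\le n^{-1}\sum_iw_i\|\xi_i\|^2$. The variable $S=n^{-1}\sum_{i\ge2}w_iI_i$ is at most $\hat p$ and is independent of $x_1$. By exchangeability,
\[
\PE\,T\one_{\{\hat p<p/4\}}\le\PE\big[w_1\|\xi_1\|^2\one_{\{S<p/4\}}\big]\le\varsigma^2p\,\PP(S<p/4).
\]
If $p'>p/4$, this is at most $4\varsigma^2p'$. Otherwise $\PE S\ge3p/8$ and $\mathrm{Var}(S)\le p\bar w_\rho/n$, so by Chebyshev's inequality it is at most $64\varsigma^2\bar w_\rho/n$.

Adding the two bounds and integrating over $y$, we obtain
\[
\Delta_n^2\le\frac{72\varsigma^2\mathsf S(\rho)}n+10\,\PE\big[\|x_1-m(y_1)\|^2\one_{\{\|x_1\|>\rho\}}\big]+4\varsigma^2\mu(\BB_\rho^c).
\]
We have $\mu(\BB_\rho^c)\le2/n^2$ and $\PE\|x_1-m(y_1)\|^4\le16\PE\|x_1\|^4\lesssim\tau^4$. By Cauchy--Schwarz the last two terms are $O(1/n)$. Lemma \ref{lem:sht} bounds the first.
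\end{proof}

\begin{proof}[Proof of part (i)]
Let $U(\theta)=\|h_\theta-\hat m\|_{\hat P}^2$. Let $\Pi_\N$ be $\Pi_0$ conditioned on $\N$, and set $\bar U=\int U\rmd\Pi_\N$. Since $\PE\hat p=p$, Minkowski's inequality gives $(\PE\bar U)^{1/2}\le\varpi_\star+\Delta_n$.

By (\ref{pyth}), $\widehat\Pi\propto e^{-\lambda U}\Pi_0$. By Jensen's inequality, the normalizing constant is at least $e^{-\Gamma-\lambda\bar U}$, which is almost surely positive. Therefore
\begin{equation}\label{gibbs}
\int e^{\lambda U}\rmd\widehat\Pi\le e^{\Gamma+\lambda\bar U},
\end{equation}
and so $\int U\rmd\widehat\Pi\le\bar U+\Gamma/\lambda$.

The measure $\widehat\Pi$ depends only on $x_{1:n}$, and $\PE[\|h\|_n^2\,\vert\,x_{1:n}]=\|h\|_{\hat P}^2$ for every fixed $h$. Thus
\[
\Big(\PE\int\|h_\theta-m\|_n^2\rmd\widehat\Pi\Big)^{1/2}
=\Big(\PE\int\|h_\theta-m\|_{\hat P}^2\rmd\widehat\Pi\Big)^{1/2}
\le\varpi_\star+\sqrt{\Gamma/\lambda}+2\Delta_n .
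\]
Lemma \ref{lem:plug} completes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
Draw $\theta\sim\widehat\Pi$ given $\D$. By Markov's inequality, it suffices to show that the bound fails with joint probability at most $6\delta$, where $\delta=n^{-2\kappa}/6$. Let $\rho=a\log n$, with $a$ so large that $n\mu(\BB_\rho^c)\le\delta$ and $\|m-m_\rho\|_P^2\le\delta/n$. Set
\[
p_\rho(y)=\int_{\BB_\rho}p(y\vert x)\mu(\rmd x),\qquad
\Xi=\hat p\,\|\hat m-m_\rho\|^2+4\rho^2p_\rho\one_{\{\hat p<p_\rho/2\}}.
\]
The event $E$ that all the $x_i$ lie in $\BB_\rho$ fails with probability at most $\delta$. On $E$ we have $\Xi\le4\rho^2(\hat p+p_\rho)\le8\rho^2\bar w_\rho$.

Fix $y$, and let $t=\log(16(d+1)n/\delta)$ and $\nu=t\bar w_\rho/n$. With $w_i,I_i$ as before, apply Bernstein's inequality to the variables $w_iI_i$ and to each coordinate of the centered vectors $w_iI_i(x_i-m_\rho)$. On $E$, outside an event of probability at most $2(d+1)e^{-t}$, it gives
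\[
|\hat p-p_\rho|\le\sqrt{2\nu p_\rho}+\nu,\qquad\hat p\,\|\hat m-m_\rho\|\le2\rho\sqrt d\,\big(\sqrt{2\nu p_\rho}+\nu\big).
\]
If $p_\rho\ge16\nu$, these inequalities give $\hat p\ge p_\rho/2$ and $\Xi\le C\rho^2\nu$. If $p_\rho<16\nu$, they give $\hat p\le23\nu$, and again $\Xi\le C\rho^2\nu$. Hence
\[
\PE\Big[\one_E\int(\Xi-C\rho^2\nu)_+\rmd y\Big]\le16(d+1)e^{-t}\rho^2\mathsf S(\rho)=\delta\rho^2\mathsf S(\rho)/n .
\]
By Markov's inequality and Lemma \ref{lem:sht}, $\int\Xi\,\rmd y\lesssim(\log n)^3\mathsf r_n^2$ with probability at least $1-2\delta$.

Each of the following four inequalities fails with probability at most $\delta$:
\begin{gather*}
\int\|h_{\theta'}-m_\rho\|_{\hat P}^2\,\Pi_\N(\rmd\theta')\le\frac{2\varpi_\star^2}\delta+\frac2n,\qquad\|m-m_\rho\|_n^2\le\frac1n,\\
U(\theta)\le\bar U+\frac{\Gamma+\log(1/\delta)}\lambda,\qquad
\|\bar h_\theta-m_\rho\|_n^2\le2\|\bar h_\theta-m_\rho\|_{\hat P}^2+\frac{C\rho^2\log(1/\delta)}n .
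\end{gather*}
The first two follow from Markov's inequality, and the third from (\ref{gibbs}). The fourth is Bernstein's inequality given $(x_{1:n},\theta)$. Under this conditioning the $y_i$ are independent with densities $p(\cdot\vert x_i)$, and the summands lie in $[0,4\rho^2]$.

Finally, $\|\hat m-m_\rho\|_{\hat P}^2\le\int\Xi$, which together with the first inequality bounds $\bar U$. Since $m_\rho$ takes values in $\BB_\rho$, we also have
\begin{gather*}
\|\bar h_\theta-m_\rho\|_{\hat P}\le\|h_\theta-m_\rho\|_{\hat P}\le U(\theta)^{1/2}+\Big(\int\Xi\Big)^{1/2},\\
\|\bar h_\theta-m_\rho\|_P^2\le2\|\bar h_\theta-m_\rho\|_{\hat P}^2+\int\Xi+4\rho^2\mu(\BB_\rho^c).
\end{gather*}
Combining these bounds proves the claim for both norms.
\end{proof}

\begin{proof}[Proof of part (iii)]
We have $\Pi\propto e^{\mathcal L}\Pi_0$, where
\[
\mathcal L(\theta)=\frac1{\sigma^2}\sum_i\pscal{x_i-m(y_i)}{h_\theta(y_i)-m(y_i)}-\frac n{2\sigma^2}\|h_\theta-m\|_n^2 .
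\]
Let $c=(\sigma^2-\bar\sigma^2)/(2\sigma^4)$. By (\ref{subg}), $\PE\exp(\mathcal L(\theta)+cn\|h_\theta-m\|_n^2)\le1$ for each $\theta$. Jensen's inequality, applied under $\Pi$ and under $\Pi_\N$, gives
\[
cn\int\|h_\theta-m\|_n^2\rmd\Pi\le\log\int e^{\mathcal L+cn\|h_\theta-m\|_n^2}\rmd\Pi_0+\Gamma-\int\mathcal L\,\rmd\Pi_\N .
\]
The first term on the right has non-positive expectation. The last term has expectation at most $n\varpi_\star^2/(2\sigma^2)$. Dividing by $cn$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gdn}}\label{sec:proof:gdn}
To apply Theorem \ref{thm:gen} we need a set $\N$. For $\eta\in(0,1]$, say that a map $H$ is \emph{$\eta$-close} to $H'$ if $\|H(z)-H'(z)\|\le\eta(1+\|z\|)$ for all $z$.

\begin{lemma}\label{lem:prior}
Suppose that $W^\star$ has at most $s\ge1$ non-zero entries, all bounded by $b\ge1$ in absolute value. Suppose that the activations are $1$-Lipschitz and vanish at $0$. Then $H_{\Lambda\odot W}$ is $\eta$-close to $H_{W^\star}$ on a set of prior probability at least $e^{-\Gamma}$, where
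\[
\Gamma\lesssim s\big(\log q+b^2+D\log(4bs)+\log(1/\eta)\big).
\]
\end{lemma}
\begin{proof}
Let $t=\eta(4bs)^{-D}$. Consider the event that $\Lambda$ is the support of $W^\star$ and that $W$ is entrywise within $t$ of $W^\star$ on this support. On it, the layers of both networks have operator norm at most $2b\sqrt s$, and corresponding layers differ by at most $t\sqrt s$. Replacing the layers one at a time, we get
\[
\|H_{\Lambda\odot W}(z)-H_{W^\star}(z)\|\le Dt\sqrt s\,(2b\sqrt s)^{D-1}(1+\|z\|)\le\eta(1+\|z\|).
\]
The support has prior probability at least $e^{-1}q^{-(\mathsf u+1)s}$. Given the support, the condition on $W$ has probability at least $(te^{-(b+1)^2/2}/2)^s$.
\end{proof}

The main work is the following approximation result. In the rest of this section $\epsilon\eqdef n^{-\kappa-1}$, and $n$ is large.

\begin{proposition}\label{prop:approx}
Under the assumptions of Theorem \ref{thm:gdn}, there are a constant $a$ and a ReLU network $H_{W^\star}$ with the following properties. Its depth is at most $a\ell\log\ell$, and its width and weights are at most $\bar n^a$. Every continuous map $H$ that is $\bar n^{-a}$-close to $H_{W^\star}$ satisfies
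\[
\|g_H-m\|_P\le\varpi+O(\epsilon).
\]
In setting (S2), the network has width $O(\ell^{3d})$ and $O(\ell^{3d+1})$ non-zero weights, each of size $O(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:gdn}]
We may increase $a$, so assume that $a\ge2$ and that $a$ is large enough for Theorem \ref{thm:gen}(ii). Embed $W^\star$ in the given architecture. The width is increased by adding zeros, and the depth by using $t=t_+-(-t)_+$, which costs $O(1)$ weights per layer.

Since $q\ge\max(D,\bar n^a)$, we can apply Lemma \ref{lem:prior} with $s=b=q$ and $\eta=1/q$. This gives a set $\N$ with $\Gamma\lesssim q^3$ and $\varpi_\star\le\varpi+O(n^{-\kappa-1})$. Moreover $(\Gamma+\log n)/\lambda\lesssim1/q\le n^{-2}$. Both claims follow from Theorem \ref{thm:gen}.
\end{proof}

\subsubsection{A reduction for Proposition \ref{prop:approx}}
Call a quantity \emph{polynomial} if it is at most $\bar n^C$ for a constant $C$. A \emph{program} for a target map $h^\circ$ consists of numbers $K\ge1$ and $\eta\in(0,1]$, a map $H^\circ:\rset^d\to[-K,K]^d$, and a measurable set $\Y\subseteq\{Z\le K\}$. We require the following.
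\begin{enumerate}
\item[(P1)] $K$ and $1/\eta$ are polynomial, and $P(\Y^c)\le2(\epsilon/K)^4$.
\item[(P2)] Let $y\in\Y$. Every sequence starting at $x^{(0)}$ with $z_k=G_y(x^{(k-1)})$ and $\|x^{(k)}-H^\circ(z_k)\|\le\eta$ satisfies $\|x^{(D')}-h^\circ(y)\|\lesssim\epsilon$.
\end{enumerate}

\begin{lemma}\label{lem:red}
There is a constant $C_0\ge1$ with the following property. Given a program, let $H_{W^\star}$ take values in $[-K,K]^d$ and be within $\eta/2$ of $H^\circ$ on $\BB_{C_0K}$. Then every continuous $H$ that is $\eta/(4C_0K)$-close to $H_{W^\star}$ satisfies
\[
\|g_H-m\|_P\le\|h^\circ-m\|_P+O(\epsilon).
\]
If $H^\circ$ has a polynomial Lipschitz constant, such a ReLU network exists with depth $O(\ell)$ and with polynomial width and weights.
\end{lemma}
\begin{proof}
For every $y$, the iterates (\ref{def:gdn}) of $H$ satisfy
\[
\|z_k\|\le2\|x^{(k-1)}\|+Z/M,\qquad\|x^{(k)}\|\le\sqrt dK+(1+\|z_k\|)/4 .
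\]
This recursion contracts by a factor $1/2$. So for a suitable $C_0$, both $\|x^{(k)}\|$ and $1+\|z_k\|$ are at most $C_0(K+Z)/2$ for all $k$. On $\Y$ it follows that $1+\|z_k\|\le C_0K$. Hence $\|H(z_k)-H^\circ(z_k)\|\le\eta$, and (P2) applies. Since $Z$ and $\|m\|$ have bounded fourth moments, Cauchy--Schwarz gives
\[
\|(g_H-m)\one_{\Y^c}\|_P^2\lesssim K^2P(\Y^c)^{1/2}\lesssim\epsilon^2 .
\]

For the last claim, let $L\ge1$ be a Lipschitz constant of $H^\circ$. Let $\{u_i\}$ be a net of $\BB_{C_0K}$ of polynomial size, with $\ell_1$-mesh $\eta/(4\sqrt dL)$. On this ball, the function
\[
z\mapsto\min_i\big[H_l^\circ(u_i)+L\|z-u_i\|_1\big]
\]
exceeds the coordinate $H_l^\circ$ by an amount in $[0,\eta/(2\sqrt d)]$. Compute the minimum along a binary tree, using $\min(s,t)=s-(s-t)_+$, and then apply $\clip_K$.
\end{proof}

It remains to construct a program in each setting. We take $\rho=a_1\ell$ in (S1) and (S2), and $\rho=a_1\log n$ in (S3). We set $\Y_0=\{Z\le\rho\}$. In the first two settings $K$ will be $O(D'^2\rho)$, and in the third $K=\rho+1$. So by Lemma \ref{lem:tail} we can fix $a_1$ such that, for large $n$,
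\[
P(\Y_0^c)\le(\epsilon/K)^4,\qquad\|m-m_\rho\|_P\le\epsilon .
\]

\subsubsection{Convex problems}
Take $\Y=\Y_0$ and $h^\circ=g_{\Prox}$. The maps $\Prox$, $G_y$ and $F_y\eqdef\Prox\circ G_y$ are non-expansive. For $k\le D'$, therefore,
\begin{equation}\label{iter:bound}
\|F_y^k(x^{(0)})\|\le\|x^{(0)}\|+k\|F_y(x^{(0)})-x^{(0)}\|\lesssim D'(1+Z(y)).
\end{equation}
Let $K=CD'\rho\ge\rho$ dominate this bound on $\Y$, and let $H^\circ=\clip_K\circ\Prox$. This map is non-expansive, and on $\Y$ it has the same first $D'$ iterates as $\Prox$. The errors made at successive steps at most add up, so (P2) holds with $\eta=\epsilon/D'$. Lemma \ref{lem:red} gives Proposition \ref{prop:approx} in setting (S1).

\subsubsection{Gaussian linear problems}
Let $Q=A^\top A/v^2$ and $b=A^\top y/v^2$. Then $Z=\|b\|$ and $G_y(x)=Tx+\gamma b$, where $T=I-\gamma Q$ has its spectrum in $[0,1]$. Moreover $m_\rho(y)=\Psi(b)$, where
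\[
\Psi(b)=\frac{\int xe^{b^\top x}\nu(\rmd x)}{\int e^{b^\top x}\nu(\rmd x)},\qquad\nu(\rmd x)=\one_{\BB_\rho}(x)e^{-x^\top Qx/2}\mu(\rmd x).
\]
The Jacobian of $\Psi$ is the covariance of a law on $\BB_\rho$, so $\Psi$ is $\rho^2$-Lipschitz.

We will use the following device to keep weights bounded. An affine form with polynomial coefficients can be computed by scaling it by $2^{-r}$, with $r=O(\ell)$, and then doubling the result in each of $r$ layers. This adds $O(\ell)$ layers and $O(\ell)$ weights.

\begin{lemma}\label{lem:Psi}
There is a ReLU network $\tilde\Psi$ with $\|\tilde\Psi-\Psi\|\le\epsilon$ on $[-2\rho,2\rho]^d$. It has depth $O(\ell\log\ell)$, width $O(\ell^{3d})$, and $O(\ell^{3d+1})$ non-zero weights, each of size $O(1)$.
\end{lemma}
\begin{proof}
If $b\in\mathbb C^d$ and $\|\mathrm{Im}\,b\|\le1/\rho$, then $\mathrm{Re}\,e^{b^\top x}\ge\cos(1)|e^{b^\top x}|$ on $\BB_\rho$. So $\Psi$ extends holomorphically to this tube, with coordinates bounded by $2\rho$.

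Consequently $t\mapsto\Psi(2\rho t)$ is holomorphic on the product of the Bernstein ellipses of parameter $e^\omega$, where $\sinh\omega=1/(2\sqrt d\rho^2)$. By Cauchy's formula, the coefficient of $\prod_iT_{j_i}(t_i)$ in the Chebyshev expansion of each coordinate is at most $2^{d+1}\rho\,e^{-\omega\sum_ij_i}$. Keeping only the terms with all $j_i\le k$ leaves an error $O(\rho\,\omega^{-d}e^{-\omega k})$ on $[-1,1]^d$. This is at most $\epsilon/2$ for some $k=O(\ell^3)$.

The product of two numbers in $[-1,1]$ can be computed within $\delta$ by a ReLU network of depth $O(\log(1/\delta))$, with bounded width and weights (\cite{yarotsky}; see \cite[Lemma A.2]{sh}). We compute $T_0(t_i),\dots,T_k(t_i)$ in $\lceil\log_2k\rceil$ rounds, using
\[
T_{2j}=2T_j^2-1,\qquad T_{2j+1}=2T_jT_{j+1}-T_1,
\]
and clipping each result to $[-1,1]$. Round $r$ handles $O(2^r)$ values, and turns an error bound $e$ into $4e+2\delta$. The final error is thus $O(k^2\delta)$.

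We then form the $(k+1)^d$ products, with $d-1$ multiplications each, and take their linear combinations. The resulting error is $O(\rho k^{d+2}\delta)$, which is at most $\epsilon/2$ for some $\delta$ with $\log(1/\delta)=O(\ell)$. The network has depth $O(\ell\log k)$, width $O(k^d)$, and $O(k^d\ell)$ weights.
\end{proof}

Take $\Y=\Y_0$, $h^\circ=m_\rho$, $\eta=(1\wedge\gamma)\epsilon/(D'\rho^2)$, and $K=CD'^2\rho$ with $C$ large. If $D'=1$ or $T=0$, then $z_{D'}=Tx^{(0)}+\gamma b$. In this case $H^\circ(z)=\clip_K\tilde\Psi((z-Tx^{(0)})/\gamma)$ satisfies (P2).

Otherwise, let $e$ be a unit vector with $Te=\alpha e$ and $\alpha>0$. We use the direction $e$ to count the steps, and apply $\tilde\Psi$ at the last one. Set $L=8(D'\gamma\rho+1)$ and $t_0=\alpha\pscal{x^{(0)}}e$, and define the affine maps
\begin{gather*}
V(z)=\frac{\pscal ze+L}\alpha\,e,\qquad u(z)=\frac{\pscal ze-t_0}L-(D'-2),\\
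\mathcal A(z)=\gamma^{-1}\big(I+(D'-1)ee^\top\big)^{-1}\big(z-(t_0+(D'-1)L)e\big).
\end{gather*}
Let $w$ be the projection of $2u(z)-1/2$ onto $[0,1]$. Let $\phi=\clip_KV(z)$ and $\phi'=\clip_K\tilde\Psi(\mathcal A(z))$. Define, coordinatewise,
\[
H^\circ(z)=\clip_K\big[(\phi+K-2Kw)_++(\phi'+K-2K(1-w))_+-K\big].
\]
This equals $\phi$ when $u(z)\le1/4$, and $\phi'$ when $u(z)\ge3/4$.

Consider a sequence as in (P2). We claim that for $1\le k\le D'$,
\begin{equation}\label{clock}
\big|\pscal{z_k}e-t_0-(k-1)L-k\gamma\pscal be\big|\le(k-1)\eta .
\end{equation}
The case $k=1$ is immediate. Note that (\ref{clock}) implies $|u(z_k)-(k+1-D')|\le1/8$ and $\|V(z_k)\|\le K$. So if (\ref{clock}) holds for some $k<D'$, then $H^\circ(z_k)=V(z_k)$. It follows that $z_{k+1}$ is within $\eta$ of $(\pscal{z_k}e+L)e+\gamma b$, which gives (\ref{clock}) for $k+1$.

Taking $k=D'-1$ in this argument shows that $z_{D'}$ is within $D'\eta$ of
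\[
(t_0+(D'-1)L)e+\gamma\big(I+(D'-1)ee^\top\big)b .
\]
Hence $\|\mathcal A(z_{D'})-b\|\le D'\eta/\gamma\le\epsilon/\rho^2$. Since $u(z_{D'})\ge7/8$, we get $\|x^{(D')}-\Psi(b)\|\le3\epsilon$, which is (P2).

In both cases $H^\circ$ is itself a ReLU network. It consists of $\tilde\Psi$ and $O(1)$ further units with polynomial coefficients, whose values are carried through $O(\ell\log\ell)$ layers. After the doubling device it has the size stated in Proposition \ref{prop:approx}. Lemma \ref{lem:red}, with $H_{W^\star}=H^\circ$, completes the proof in setting (S2).

\subsubsection{General problems}
We build a finite automaton that walks through $\BB_\rho$, integrates $\nabla f$ along its path, and accumulates the numerator and denominator of $m_\rho$. Its memory is stored in small displacements of the iterate. In this part all polynomial quantities are at most $n^C$, and until $\gamma$ is chosen in Step 4 the exponents depend only on $d$ and $\kappa$. Let $K=\rho+1$ and $h^\circ=m_\rho$. For $y\in\Y_0$ we have $\|\nabla f(y\vert\cdot)\|\le C_1\rho$ on $\BB_K$, for a constant $C_1$.

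\smallskip
\emph{Step 1: a recursion for $m_\rho$.}
Take an $(\epsilon/\rho^2)$-net of $\BB_\rho$ of polynomial size $J_0\ge2$, and move the mass of $\mu(\cdot\vert\BB_\rho)$ to nearest net points. For $y\in\Y_0$ this changes the likelihood of each point by a factor $e^{O(\epsilon/\rho)}$. It therefore changes the conditional mean by $O(\epsilon)$.

List the net points, starting with a heaviest one, and insert points of mass zero on the segments between consecutive ones. With $h=\epsilon/(\rho^2J_0)$, we obtain polynomially many points $u_1,\dots,u_J\in\BB_\rho$, with masses $\pi_j$, such that
\[
\pi_1\ge1/J_0,\qquad\|u_{j+1}-u_j\|\le h,\qquad\sum_j\|u_{j+1}-u_j\|\le2\rho J_0 .
\]
Let $\phi_0=1$. For $1\le l\le d$, let $\phi_l(x)$ be the $l$-th coordinate of $x$ plus $2\rho$. These functions take values in $[1,3\rho]$ on $\BB_\rho$. Define $s_j\in\rset^{d+1}$ by
\[
s_{j,l}=\log\sum_{i\le j}\pi_i\phi_l(u_i)e^{f(y\vert u_j)-f(y\vert u_i)},\qquad0\le l\le d .
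\]
On $\Y_0$ we have $\|s_j\|_\infty\le S-1$ for some $S=O(\rho^2)$. The vector $s_1$ does not depend on $y$, and
\[
s_{j+1,l}=\psi_{j,l}\big(s_{j,l}+f(y\vert u_{j+1})-f(y\vert u_j)\big),
\]
where $\psi_{j,l}(s)\eqdef\log(e^s+\pi_{j+1}\phi_l(u_{j+1}))$ is $1$-Lipschitz.

For $s=(s^0,\dots,s^d)$, put $\mathrm{out}(s)=(e^{s^l-s^0}-2\rho)_{1\le l\le d}$. Then $\mathrm{out}(s_J)$ is the conditional mean under the discretized law. Hence
\begin{equation}\label{out}
\|s-s_J\|_\infty\lesssim\epsilon/\rho\quad\Longrightarrow\quad\|\mathrm{out}(s)-m_\rho(y)\|\lesssim\epsilon .
\end{equation}

\smallskip
\emph{Step 2: the automaton.}
Let $\delta=\epsilon/(\rho J)$. The states are an initial state and the pairs $(j,k)$ with $1\le j\le J$, $k\in\mathbb Z^{d+1}$ and $\|k\|_\infty\le S/\delta$. Their number $J_1$ is polynomial. Each state has a location in $\BB_\rho$:
\begin{itemize}
\item the initial state is located at $x^{(0)}$;
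\item a state $(j,k)$ with $j<J$ is located at $u_j$;
\item a state $(J,k)$ is located at the projection of $\mathrm{out}(\delta k)$ onto $\BB_\rho$.
\end{itemize}

We give each state $\mathsf s$ a code $c(\mathsf s)\in\BB_K$ within $h$ of its location, so that distinct codes are at least $\vartheta\eqdef h/(2J_1)$ apart. The initial state gets the code $x^{(0)}$, and the others are treated one at a time. For each of them there are $J_1$ collinear candidates, spaced $2\vartheta$ apart and within $h$ of its location. Each earlier code excludes at most one candidate, so one remains.

In state $\mathsf s$ the automaton reads $\mathsf v=\nabla f(y\vert c(\mathsf s))$ and moves to a state $\mathrm{next}(\mathsf s,\mathsf v)$. The initial state moves to $(1,\lfloor s_1/\delta\rfloor)$, and the states $(J,k)$ are absorbing. For $j<J$, the state $(j,k)$ moves to $(j+1,\lfloor r\rfloor)$, where
\begin{equation}\label{trans}
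r_l=o_j+\delta^{-1}\psi_{j,l}\big(\delta k_l+\pscal{\mathsf v}{u_{j+1}-u_j}\big),\qquad0\le l\le d .
\end{equation}
Floors are taken coordinatewise, and the offsets $o_j\in[0,1)$ are chosen in Step 3.

By H\ref{H2}, the inner product in (\ref{trans}) is within $2Mh\|u_{j+1}-u_j\|$ of $f(y\vert u_{j+1})-f(y\vert u_j)$. Each rounding adds an error of at most $\delta$. By induction on $j$, every state $(j,k)$ visited for $y\in\Y_0$ satisfies
\[
\|\delta k-s_j\|_\infty\le J\delta+4Mh\rho J_0=(1+4M)\epsilon/\rho\le1 .
\]
So the run never leaves the state set, whatever the offsets. It is absorbed after $J$ steps, and by (\ref{out}) its final code is within $O(\epsilon)$ of $m_\rho(y)$.

\smallskip
\emph{Step 3: avoiding the rounding thresholds.}
Let $\zeta=(\epsilon/K)^4/(2(d+1)J)$. We choose $o_1,o_2,\dots$ in turn. Once $o_1,\dots,o_{j-1}$ are fixed, the numbers $r_l-o_j$ at stage $j$ are measurable functions of $y\in\Y_0$ that do not depend on $o_j$. If $o_j$ is uniform on $[0,1)$, then for each $y$ the probability that some $r_l$ is within $\zeta$ of an integer is at most $2(d+1)\zeta$. By Fubini's theorem, for some value of $o_j$ the set of such $y$ has $P$-measure at most $2(d+1)\zeta$. We fix that value.

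Let $\Y$ be $\Y_0$ with these sets removed. Then $P(\Y^c)\le2(\epsilon/K)^4$.

\smallskip
\emph{Step 4: the map $H^\circ$.}
Nothing so far depends on $\gamma$ or $D'$. Choose the threshold in (S3) so that, for large $n$, we have $J\le n^{a_0}\le D'$ and $C_1\rho\gamma\le\vartheta/4$. Set $\eta=\min(\vartheta/2,\gamma\zeta\delta)/8$.

Let $\mathcal Z$ be the set of points $G_y(c(\mathsf s))=c(\mathsf s)-\gamma\mathsf v$, where $y\in\Y$ and $\mathsf s$ is visited in the run of $y$. To such a point we assign the value $c(\mathrm{next}(\mathsf s,\mathsf v))$.

Suppose that two such points, arising from $(\mathsf s,\mathsf v)$ and $(\mathsf s',\mathsf v')$, are less than $8\eta$ apart. Then $\|c(\mathsf s)-c(\mathsf s')\|<\vartheta$, so $\mathsf s=\mathsf s'$ and $\|\mathsf v-\mathsf v'\|<\zeta\delta$. The corresponding numbers (\ref{trans}) differ by less than $\zeta$, so by Step 3 they have the same floor. Transitions from initial and absorbing states do not depend on $\mathsf v$. In every case the two points receive the same value.

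The assignment is thus well defined. It also extends unambiguously to the union of the closed balls of radius $2\eta$ about the points of $\mathcal Z$, as a constant on each ball. Points of this union with different values are at least $4\eta$ apart, so the extension is $(K/\eta)$-Lipschitz. Extend each coordinate to $\rset^d$ with the same Lipschitz constant, apply $\clip_K$, and call the result $H^\circ$.

We now check (P2). Let $y\in\Y$, and suppose that $x^{(i-1)}$ is within $\eta$ of the code of the state reached after $i-1$ steps. Since $G_y$ is $2$-Lipschitz, $z_i$ is within $2\eta$ of the corresponding point of $\mathcal Z$. So $H^\circ(z_i)$ is exactly the next code, and $x^{(i)}$ is within $\eta$ of it. By induction, and since $D'\ge J$, the point $x^{(D')}$ is within $\eta\le\epsilon$ of the final code. This proves (P2). Lemma \ref{lem:red} gives Proposition \ref{prop:approx} in setting (S3), and its proof is complete.\qed

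\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof:lower}
We use Assouad's method, after two reductions.

First, let $x'=Q^{1/2}x$ and $y'=Q^{-1/2}b$, with $Q$ and $b$ as above. Then $y'\vert x'\sim\mathbf N(x',I)$. The observation $y$ is equivalent to $y'$ together with the component of $y$ orthogonal to the range of $A$, and that component is independent noise. The change of variables affects $\tau$ and the loss only by constant factors. Since estimators may be randomized, we may assume $A=I$ and $v=1$.

Second, we will construct laws $\mu_\theta\in\mathcal M_\tau$, for $\theta\in\{0,1\}^J$, such that
\begin{equation}\label{assouad}
2^{-J}\sum_\theta\PE_\theta\|T-m_\theta(y_1)\|^2\gtrsim(\log n)^d/n
\end{equation}
for every randomized statistic $T$ of $n'\in\{n,n+1\}$ i.i.d.\ pairs. Applying (\ref{assouad}) at each sample point gives the bound in the empirical norm. Applying it at an additional independent point gives the bound in the population norm.

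\smallskip
\emph{The family.}
Let $\mu_\circ$ be the density proportional to $\exp(-\sqrt{1+\|x\|^2})$, and let $L=\frac12\log n$. A maximal packing gives $J\ge(L/2)^d$ points $u_k\in\BB_L$ at mutual distance at least $2$. Let $\psi(x)=x^1\chi(x)$, where $x^1$ is the first coordinate and $\chi\ge0$ is a non-zero, even, smooth function with compact support in the open unit ball. For a small constant $c_0>0$, set
\[
\mu_\theta=\mu_\circ+\sum_{k=1}^J\theta_k\delta_k\,\mu_\circ(u_k)\,\psi(\cdot-u_k),\qquad\delta_k=\frac{c_0}{\sqrt{n\mu_\circ(u_k)}}\lesssim n^{-1/4}.
\]
For large $n$ these are probability densities. The function $\log(\mu_\theta/\mu_\circ)$ vanishes outside $\BB_{L+1}$, and it is $O(n^{-1/4})$ together with its first two derivatives. On $\BB_{L+1}$, the Hessian of $-\log\mu_\circ$ is at least $(L+2)^{-3}I$. So for large $n$, $-\log\mu_\theta$ is convex and $2$-Lipschitz, and $\mu_\theta\le2\mu_{\theta'}$ for all $\theta,\theta'$. In particular $\mu_\theta\le2\mu_\circ$, so $\mu_\theta\in\mathcal M_\tau$ once $\int(e^{\|x\|/\tau}-1)\mu_\circ(x)\rmd x\le1/2$.

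Let $\varphi$ be the standard Gaussian density and $p_\theta=\mu_\theta*\varphi$. The Lipschitz bound gives $p_\theta\asymp\mu_\circ$ uniformly. Integration by parts gives $m_\theta(y)-y=\PE_\theta[\nabla\log\mu_\theta(x)\vert y]$, so $\|m_\theta(y)-y\|\le2$.

\smallskip
\emph{Separation.}
Let $\theta'$ be obtained from $\theta$ by changing $\theta_k$ from $0$ to $1$. For $y=u_k+w$ with $\|w\|\le1$, the first coordinate of $m_{\theta'}(y)-m_\theta(y)$ equals
\[
\frac{\delta_k\mu_\circ(u_k)}{p_{\theta'}(y)}\Big[I_1(w)-(m_\theta(y)-u_k)^1\,I_0(w)\Big],
\]
where $I_r(w)=\int(x^1)^r\psi(x)\varphi(w-x)\rmd x$. We have $I_0(0)=0$, $I_1(0)>0$ and $\|m_\theta(y)-u_k\|\le3$. By continuity there is a constant $r_0\in(0,1)$ such that
\[
\|m_{\theta'}-m_\theta\|\gtrsim\delta_k\quad\text{on }C_k\eqdef u_k+\BB_{r_0}.
\]
The sets $C_k$ are disjoint, and $\PP_\theta(y_1\in C_k)\gtrsim\mu_\circ(u_k)$.

\smallskip
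\emph{Testing.}
The laws of one pair under $\theta'$ and $\theta$ have likelihood ratio $\mu_{\theta'}/\mu_\theta\ge1/2$. Their $\chi^2$-divergence is $O(\delta_k^2\mu_\circ(u_k))=O(c_0^2/n)$. For small $c_0$, the laws of the other $n'-1$ pairs are therefore within $1/2$ in total variation. It follows that
\[
\int\one_{\{y_1\in C_k\}}\min(\rmd\PP_\theta,\rmd\PP_{\theta'})\ge\tfrac14\PP_\theta(y_1\in C_k).
\]
We also have $\|T-m_\theta\|^2+\|T-m_{\theta'}\|^2\ge\|m_\theta-m_{\theta'}\|^2/2$. So the sum of the risks under $\theta$ and $\theta'$, restricted to $\{y_1\in C_k\}$, is at least a constant times $\delta_k^2\mu_\circ(u_k)=c_0^2/n$. Averaging over the other coordinates of $\theta$ and summing over $k$ gives a lower bound of order $J/n$. This proves (\ref{assouad}).\qed

\subsection{Proof of Theorem \ref{thm:orig}}\label{sec:proof:orig}
Both parts follow from Theorem \ref{thm:gen}(iii).

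(i) Let $W^\star$ be the network given by H\ref{H3} at $\epsilon=(nD'^2)^{-1/(2+\beta_2)}$, and let $\eta=\epsilon/D'$. Suppose that $H$ is $\eta$-close to $H_{W^\star}$, and let $e_k$ be the distance between its $k$-th iterate and $F_y^k(x^{(0)})$. By (\ref{iter:bound}) and non-expansiveness, $1+\|z_k\|\le e_{k-1}+CD'(1+Z)$. Hence
\[
e_k\le e_{k-1}+\epsilon+\eta(1+\|z_k\|)\le(1+\eta)e_{k-1}+C'\epsilon(1+Z).
\]
Since $(1+\eta)^{D'}\le3$, we get $e_{D'}\lesssim D'\epsilon(1+Z)$. Thus $\|g_H-m\|_P\le\varpi+O(D'\epsilon)$.

Lemma \ref{lem:prior} applies with $b=1$ and $s\lesssim\epsilon^{-\beta_2}$, and both $D$ and $\log q$ are $O(\ell)$. It gives $\Gamma\lesssim\epsilon^{-\beta_2}\ell^2$. Therefore
\[
\mathcal E\lesssim\varpi+D'\epsilon+\ell\,\epsilon^{-\beta_2/2}n^{-1/2}.
\]
By the choice of $\epsilon$, both $D'\epsilon$ and $\epsilon^{-\beta_2/2}n^{-1/2}$ equal $(D')^{\beta_2/(2+\beta_2)}n^{-1/(2+\beta_2)}$.

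(ii) Apply Proposition \ref{prop:approx} with $\kappa=1$. For $a$ large, its network embeds in the stated architecture with $s=O(\ell^{3d+1})$ and $b=O(1)$, and $\log q=O(\ell)$. Lemma \ref{lem:prior} with $\eta=\bar n^{-a}$ gives
\[
\Gamma\lesssim\ell^{3d+1}\big(\ell+\ell(\log\ell)^2\big)\lesssim\ell^{3d+3}.
\]
Since $\varpi_\star=O(n^{-2})$, we conclude that $\mathcal E^2\lesssim\ell^{3d+3}/n$.\qed

\end{document}
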